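# On Spatial Adaptive Estimation of Waves: Minimax Rates under the Helmholtz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery, in Gaussian white noise, of a function of $d\ge2$ variables which satisfies $\|\Delta f+f\|_p\le L$ on a ball of radius at least 2. The error is measured in $L_q$ on the concentric ball of half the radius. For all $1\le p\le\infty$ and $2\le q\le\infty$ with $1/p-1/q<2/d$ we find the minimax risk within a logarithmic factor. Within the same factor, this risk is attained by a single estimate which knows neither the ball nor $p,q,L$. The two zones of the classical theory give way to a richer picture, in which the hardest signals may be random waves, focusing waves or narrow beams. The proof rests on an entropy version of Tomas' restriction argument and needs no Bochner–Riesz estimate. The wave number is assumed known. We show that for $q>2d$ spatial adaptation to an unknown wave number costs a polynomial factor.

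## 1 Introduction

Let $\Omega=\{x\in\mathbf R^d:|x|<N\}$, where $d\ge2$ and $N\ge3$. A signal $f\in L_2(\Omega)$ is observed in white noise of known intensity:
$$dy=f\,dx+\sigma\,dW. \tag{1}$$
We are interested in signals which nearly solve the Helmholtz equation $Pf=0$, where $P=\Delta+1$. The unit of length is the inverse wave number, so that large $N$ means high frequency.

For an open ball $D\subset\Omega$ of radius $\Lambda\ge2$, let $D'$ be the concentric ball of radius $\Lambda/2$, and let
$$\mathcal F(D,p,L)=\{f\in L_2(\Omega):\|Pf\|_{p,D}\le L\}.$$
The *risk* of an estimate $\hat f$ on this class is the smallest $\rho$ such that
$$\mathrm{Prob}\{\|\hat f-f\|_{q,D'}>\rho\}\le1/8$$
for all $f$ in the class. Its infimum over the estimates is the minimax risk $\mathcal R^*$. An estimate is *spatial adaptive* if its risk is close to $\mathcal R^*$ for all $D,p,q,L$ at once.

For classes defined by smoothness, the theory is well developed. Nemirovskii [14] found the minimax rates on Sobolev balls. There are two zones, in which the hardest signal is either rough everywhere or a single spike. Adaptive estimates were built by wavelet shrinkage [2] and by Lepskii's method [11, 12, 13]. Goldenshluger and Nemirovski [6] obtained a spatial adaptive estimate by intersecting the confidence intervals of local polynomial fits. They closed their paper with two directions: multivariate signals, and signals satisfying a linear differential inequality. They treated the second one, for one variable, in [7].

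A new difficulty appears where the two directions meet. The solutions of an ordinary differential equation form a space of fixed dimension, whereas a wave has about $r^{d-1}$ degrees of freedom in a window of radius $r$. The multivariate theory of Juditsky and Nemirovski [8] is designed for signals reproduced by filters of nearly parametric variance, and general waves are not of this kind. Rates under a partial differential constraint have been studied in physics-informed regression [3, 4], to our knowledge for quadratic constraints and losses. We know of no earlier determination of $\mathcal R^*$ for general $p$ and $q$.

Our goal is to find $\mathcal R^*$, and a spatial adaptive estimate, under the following assumption.

**A.** $1\le p\le\infty$, $\ 2\le q\le\infty$, and $1/p-1/q<2/d$.

The last condition is that of the compact Sobolev embedding. Put
$$a=\frac1p-\frac12,\qquad b=\frac12-\frac1q,$$
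$$\beta=\min\Big\{\frac13,\frac{1+2d/q}{d+2}\Big\},\qquad\beta_0=\frac d{d+4},\qquad\gamma_0=\frac{db}{2-da}.$$
Three types of waves enter the answer, each through a pair of exponents.

*Table 1.*

| type | $u$ | $v$ |
|---|---|---|
| speckle | $1/2-d/q$ | $3/2-d/p$ |
| focus | $1/2$ | $1-da$ |
| beam | $(d+1)b/2$ | $1-(d+1)a/2$ |

If $q>2d$, let $\gamma$ be the minimum of 1 and the ratios $u/v$ over the rows with $v>0$. If $q\le2d$, let $\gamma=1$. Write $[z]_{\alpha,\alpha_0}$ for $z^\alpha$ when $z\le1$ and for $z^{\alpha_0}$ when $z\ge1$. Finally, set
$$\Psi=\sigma\Big(\Lambda^{d/q-1/2}+\Lambda^{d/q}\big[\Lambda^{-d/p}L/\sigma\big]_{\beta,\beta_0}+\big[L/\sigma\big]_{\gamma,\gamma_0}\Big),\qquad\lambda=\ln(N+L/\sigma). \tag{2}$$
We prove that, under **A**,
$$c\,\lambda^{-1/2}\Psi\le\mathcal R^*\le C\lambda^4\Psi,$$
with $c,C$ depending on $d,p,q$ only. One estimate gives the upper bound for all $D,p,q,L$.

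The exponents $\beta_0,\gamma_0$ are the classical ones for smoothness 2. They describe features smaller than a wavelength. The exponents $\beta,\gamma$ describe larger features and behave differently. Here are two examples, with $\sigma=1$ and $L<1$.

- For $p=\infty$, $\Psi$ is of order $\Lambda^{d/q}(\Lambda^{-1/2}+L^\beta)$. The exponent changes at $q=6d/(d-1)$, although for Hölder classes it does not depend on $q$ at all.
- For $d=2$, $p=3/2$, $q>9/2$ and $\Lambda$ a large enough power of $1/L$, the last term of (2) dominates. Its exponent is $3-12/q$ for $q\le5$, then $1-2/q$ for $5\le q\le8$, and $3/4$ for $q\ge8$.

Section 2 explains the idea of the estimate. Section 3 gives the construction and bounds the set on which the error is large. Global risks are evaluated in Section 4. Section 5 contains the lower bounds, and Section 6 some concluding remarks.

We write $X\lesssim Y$ for $X\le CY$, where $C$ depends on $d$ in Section 3 and on $d,p,q$ afterwards. For $q=\infty$, $x^{1/q}$ is 1 if $x>0$ and 0 if $x=0$. In the proofs we take $\sigma=1$, which is no loss of generality.

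## 2 The idea

Let $F=Pf$. Cutting off a fundamental solution of $P$ at distance $r$ gives a representation
$$f=\varphi_r*f+G_r*F.$$
The filter $\varphi_r$ reproduces waves, just as a local polynomial filter reproduces polynomials. For $r\ge1$ its stochastic error is of order $\sigma r^{-1/2}$. One could therefore select $r$ at each point by the rule of [6].

The trouble lies in the bias $G_r*F$. One would like its $L_p$-norm to be at most about $r\|F\|_p$. This is a form of the Bochner–Riesz problem. It is false outside the range $2d/(d+1)\le p\le2d/(d-1)$. Inside the range it is a theorem for $d=2$ [1], and a proof for $d=3$ has been announced [15]. For small $p$, even the ideal window is polynomially suboptimal (Remark 1).

We therefore *estimate the bias*. Split it into the parts $K_R*F$ produced by sources at distance about $R$, for $R=2,4,\dots,r$. Suppose we want to know such a part within $t$ outside a set of volume $V$. It suffices to know within $t/2$ all its signed averages $\langle h,K_R*F\rangle$ over sets of volume $V$.

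There are too many averages to estimate one by one. Because the sphere is curved, however, few of them are essentially different. We replace each $h$ by an element of a finite net, chosen as fine as the noise permits. The resulting inequalities define a confidence set for $K_R*F$. Fitting a signal to a family of linear tests in this way goes back to [14]; see also [9]. We then use the intersection rule of [6] twice, first to choose $V$ and then to choose $r$.

## 3 The estimate

### 3.1 Construction

**Kernels.** Let $S(x)$ be the mean of $\cos(\omega\cdot x)$ over the unit sphere, so that $PS=0$. Let $G$ be the fundamental solution of $P$ proportional to $|x|^{1-d/2}Y_{d/2-1}(|x|)$. We use the following standard facts on Bessel functions.

- For $|x|\ge1/2$, the functions $S$, $G$ and all their derivatives are $O(|x|^{-(d-1)/2})$.
- If $d\ge3$, the derivatives of $G$ of order $m\ge0$ are $O(|x|^{2-d-m})$ near the origin.
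- If $d=2$, the function $G-(2\pi)^{-1}S\ln|x|$ is smooth.

Fix a smooth radial function $\chi$, with $0\le\chi\le1$, equal to 1 for $|x|\le1/2$ and supported in $|x|<1$. Put $\chi_r=\chi(\cdot/r)$ and $G_r=G\chi_r$. When $d=2$ and $r<1$, put instead $G_r=(G-(2\pi)^{-1}S\ln r)\chi_r$.

Then $PG_r=\delta-\varphi_r$, where $\varphi_r$ is smooth and supported in $r/2\le|x|\le r$. Set
$$t_r=r^{-d/2}\quad(r\le1),\qquad t_r=r^{-1/2}\quad(r\ge1).$$
The facts above give
$$\|\varphi_r\|_2\lesssim t_r,\qquad\|\nabla\varphi_r\|_2\lesssim(1+1/r)\,t_r. \tag{3}$$

In the construction, $r\le N$ runs through the integer powers of 2, and $R$ through those with $2\le R\le r$. Let $K_R=G_R-G_{R/2}$ and $\psi_R=PK_R$. If $Pf=F$ on $D$, then, at distance greater than $r$ from the complement of $D$,
$$f=\varphi_r*f+\sum_{2\le R\le r}f_R+G_{\min(r,1)}*F,\qquad f_R:=K_R*F=\psi_R*f. \tag{4}$$

**Lemma 1** *Let $A$ be either $R^{-1/2}K_R$ or $R^{1/2}\psi_R$, and let $M=A*A$. Then, for all $\rho\ge1$,*
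$$|M(x)|\lesssim(1+|x|)^{-(d-1)/2},\quad|\nabla M|\lesssim1,\quad\|\widehat M\|_\infty\lesssim R,\quad\|\widehat{M\chi_\rho}\|_\infty\lesssim\rho.$$

**Proof** The kernel $A$ is radial and supported in $R/4\le|x|\le R$. All derivatives of $G$ solve the Helmholtz equation there. Hence each application of $P$ puts at least one derivative on the cutoff, and $|P^mA|\le C_mR^{-d/2-m}$.

The Fourier transform of a radial function $A$ is $\int A(x)S(|\xi|x)\,dx$. Applying this to $A$ and to $P^mA$, we get
$$|\widehat A(\xi)|\le C_mR^{d/2}(1+R|\xi|)^{-(d-1)/2}\big(1+R\,|1-|\xi|^2|\big)^{-m}.$$
With $m$ large, it follows that $\widehat M(\xi)=\mu(|\xi|)$, where
$$0\le\mu(s)\lesssim R(1+R|s-1|)^{-d-2},\qquad M(x)=c_d\int_0^\infty\mu(s)s^{d-1}S(sx)\,ds. \tag{5}$$
This gives the first three bounds.

Any sphere meets a ball of radius $1/\rho$ in area $O(\rho^{1-d})$, and $\int\mu\lesssim1$. So the integral of $\widehat M$ over such a ball is $O(\rho^{1-d})$. Convolving with the rapidly decreasing function $\rho^d\widehat\chi(\rho\,\cdot)$ gives the last bound. □

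**Nets.** Partition $\mathbf R^d$ into cubes of side $R$, and let $Q$ be one which meets $\Omega$. For $V\in\{1,2,4,\dots,R^d\}$, let $H_V$ be the set of bounded functions $h$ supported in $Q$ such that $\|h\|_1\le1$ and, if $V>1$, also $\|h\|_\infty\le1/V$. Define $e_k>0$ by
$$e_k^2=\min\big\{V^{-\frac{d-1}{d+1}}k^{-\frac1{d+1}},\ R/V\big\}.$$

The next lemma is the key to the paper. Its proof combines Tomas' splitting of the kernel [18] with Maurey's sampling argument [16]. The power of $k$ is the one found by Frank and Sabin [5] for orthonormal systems, but we need a bound on entropy, and we do not use their theorem.

**Lemma 2** *For each $k=1,2,4,\dots$ with $k\le N^d$ there is a map $\pi_k:H_V\to H_V$, taking at most $\exp\{O(k\ln^2N)\}$ values, such that $w=h-\pi_kh$ satisfies*
$$\|K_R*w\|_\infty\lesssim R^{-\frac{d-1}2}k^{-\frac12},\qquad\|K_R*w\|_2\lesssim R^{\frac12}e_k,\qquad\|\psi_R*w\|_2\lesssim R^{-\frac12}e_k. \tag{6}$$
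*One can take $\pi_1=0$.*

**Proof** $1^0$. We split each of the two kernels of Lemma 1 as $M=M'+M''$. If $V>\sqrt k$, put $\rho=(V/\sqrt k)^{2/(d+1)}$ and $M'=M\chi_\rho$. Otherwise put $\rho=1$ and $M'=0$.

Let $T$ be $K_R$ or one of the two kernels $M''$. It is supported in $|x|\le2R$, has Lipschitz constant $O(1)$, and satisfies $|T|\lesssim b_T$. Here $b_T$ is $R^{-(d-1)/2}$ for $K_R$ and $\rho^{-(d-1)/2}$ for $M''$. In all cases $b_Tk^{-1/2}\ge N^{-2d}$.

$2^0$. Given $h\in H_V$, consider the random measure which equals $\mathrm{sign}\,h(x)\,\delta_x$ with probability $|h(x)|dx$, and zero with the remaining probability. Its mean is $h$. Move the atom to the nearest node of a grid of mesh $N^{-2d}$. Let $\nu$ be the average of $\lceil Ck\ln N\rceil$ independent copies.

Apply Hoeffding's inequality to $T*\nu$ at the $N^{O(1)}$ relevant nodes, and use the Lipschitz bound between the nodes. For $C$ large, some realization satisfies
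$$\|T*(h-\nu)\|_\infty\lesssim b_Tk^{-1/2}$$
for all three kernels $T$. Assign such a $\nu$ to each $h$.

There are at most $\exp\{O(k\ln^2N)\}$ possible measures $\nu$. For each one that occurs, fix a representative among the functions to which it is assigned. Let $\pi_kh$ be the representative corresponding to $h$. Then
$$\|T*w\|_\infty\lesssim b_Tk^{-1/2}.$$
For $k=1$ this also holds with $\pi_1h=0$, since $\|h\|_1\le1$. Taking $T=K_R$ proves the first bound in (6).

$3^0$. We have $\|A*w\|_2^2=\langle M*w,w\rangle$ and $\|w\|_1\le2$. If $V>1$, then also $\|w\|_2^2\le4/V$. For $V>\sqrt k$, Lemma 1 and $2^0$ give
$$\langle M*w,w\rangle\lesssim\rho/V+\rho^{-(d-1)/2}k^{-1/2}=2V^{-\frac{d-1}{d+1}}k^{-\frac1{d+1}}.$$
For $V\le\sqrt k$ we get the bound $k^{-1/2}$, which is at most $V^{-\frac{d-1}{d+1}}k^{-\frac1{d+1}}$.

Finally, $\langle M*w,w\rangle\lesssim R/V$. For $V>1$ this follows from $\|\widehat M\|_\infty\lesssim R$, and for $V=1$ from the preceding bound. Thus $\|A*w\|_2\lesssim e_k$ for both kernels $A$. □

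**The rule.** Given $r,R,V$, let $k$ be the largest of $1,2,4,\dots$ with $ke_k^2\le R/r$, and let $k=1$ if there is none. Since $R\le r$ and $V\le R^d$,
$$1\le k\le V^{(d-1)/d},\qquad t_r\le\sqrt{2k/R}\;e_k. \tag{7}$$
Let $\lambda_r=\ln(N+1/r)$, and let $\kappa\ge1$ be a constant. All integrals against $dy$ and $dW$ are taken over $\Omega$.

*Step 1.* For given $r,R,Q$, form the closed convex sets
$$\mathcal C_V=\Big\{\zeta\in L_2(Q):\ \Big|\langle h,\zeta\rangle-\int(\psi_R*\pi_kh)\,dy\Big|\le2\kappa\lambda_r\sigma t_r\ \text{ for all }h\in H_V\Big\}.$$
Take the smallest $V$ for which $\bigcap_{V'\ge V}\mathcal C_{V'}$ is nonempty. On $Q$, let $\hat f_{r,R}$ be the element of least norm in this intersection, or zero if there is no such $V$.

*Step 2.* Put
$$\hat f_r(x)=\int\varphi_r(x-\cdot)\,dy+\sum_{2\le R\le r}\hat f_{r,R}(x),\qquad\tau_r=10\kappa\lambda_r^2\sigma t_r.$$

*Step 3.* Let $r^+(x)$ be the largest $r$ for which the segments $[\hat f_{r'}(x)-\tau_{r'},\hat f_{r'}(x)+\tau_{r'}]$, $r'\le r$, have a common point. The *adaptive estimate* is $\hat f(x)=\hat f_{r^+(x)}(x)$, or zero if there is no such $r$.

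The ball $D$ and the parameters $p,q,L$ play no part in the construction.

### 3.2 Main result

Let $\Xi$ be the event that, for all $r,R,Q,V$, all $h\in H_V$ and all $x\in\Omega$,
$$\Big|\int\varphi_r(x-\cdot)\,dW\Big|\le\kappa\lambda_rt_r,\qquad\Big|\int(\psi_R*\pi_kh)\,dW\Big|\le\kappa\lambda_rt_r. \tag{8}$$
This event does not depend on the signal.

Let $f\in\mathcal F(D,p,L)$ and $F=Pf$ on $D$. Let $\bar r$ be the largest power of 2 not exceeding $\Lambda/(4d)$. For $r\le\bar r$, put
$$Z_r=\{x\in D':|G_{\min(r,1)}*F(x)|>\sigma t_r\}.$$
Call a cube $Q$ of side $R$ which meets $D'$ *bad* for $(r,V)$ if
$$\sup_{h\in H_V}|\langle K_R*(h-\pi_kh),F\rangle|>\sigma t_r.$$
This makes sense because the $R$-neighborhood $Q^+$ of $Q$ lies in $D$. Let $J(r,R,V)$ be the number of bad cubes.

**Theorem 1** *For a suitable $\kappa$ depending on $d$ only, $\mathrm{Prob}\,\Xi\ge1-N^{-2}$. On $\Xi$, for every $f$ and $D$ as above, there are sets $B_r\subset D'$, $r\le\bar r$, with*
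$$|B_r|\le|Z_r|+2\sum_{R,V}V\,J(r,R,V), \tag{9}$$
*such that $|\hat f(x)-f(x)|\le3\tau_r$ whenever $x\in D'$ lies in none of the sets $B_{r'}$, $r'\le r$.*

**Proof** $1^0$. By (3), Dudley's bound and Gaussian concentration [10], for large $\kappa$ the first inequality in (8) fails at level $r$ with probability at most $(N+1/r)^{-10}$. The sum of these probabilities over $r$ is less than $N^{-2}/2$.

The second inequality is trivial if $k=1$. For $k\ge2$ write
$$\pi_kh=\sum_{i=2,4,\dots,k}(\pi_ih-\pi_{i/2}h).$$
The $i$th term takes at most $\exp\{O(i\ln^2N)\}$ values. By (6), its convolution with $\psi_R$ has $L_2$-norm $O(R^{-1/2}e_i)$. There are $N^{O(1)}$ choices of $R,Q,V,i$. So, with probability at least $1-N^{-2}/2$, all the corresponding Gaussian variables are $O(\sqrt{i/R}\,e_i\ln N)$.

The numbers $\sqrt i\,e_i$ grow geometrically, so the sum over $i$ is $O(\sqrt{k/R}\,e_k\ln N)$. This is $O(t_r\ln N)$, because $ke_k^2\le R/r$.

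$2^0$. Assume that $\Xi$ holds, and fix $r\le\bar r$, $R$ and a cube $Q$ meeting $D'$. Let $V^*$ be the largest $V$ for which $Q$ is bad, with $V^*=0$ if there is none. We claim that
$$\big|\{x\in Q:|\hat f_{r,R}-f_R|>4\kappa\lambda_rt_r\}\big|\le2V^*. \tag{10}$$
This is trivial if $V^*=R^d$. Otherwise, note that
$$\langle h,f_R\rangle-\int(\psi_R*\pi_kh)\,dy=\langle K_R*(h-\pi_kh),F\rangle-\int(\psi_R*\pi_kh)\,dW.$$
Hence $f_R\in\mathcal C_{V'}$ for every $V'>V^*$. For $V=\max(1,2V^*)$, both $f_R$ and $\hat f_{r,R}$ therefore lie in $\mathcal C_V$, and
$$|\langle h,\hat f_{r,R}-f_R\rangle|\le4\kappa\lambda_rt_r\quad\text{for all }h\in H_V.$$
If $V=1$, the set in (10) is null. If $V>1$, it cannot contain a subset $E$ of volume $V$, since $h=V^{-1}1_E\,\mathrm{sign}(\hat f_{r,R}-f_R)$ would violate the last inequality. This proves (10).

$3^0$. Let $B_r=\{x\in D':|\hat f_r(x)-f(x)|>\tau_r\}$. There are at most $2\lambda_r$ values of $R$. By (4) and (8), almost everywhere outside $Z_r$ and the sets in (10),
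$$|\hat f_r-f|\le(\kappa\lambda_r+8\kappa\lambda_r^2+1)t_r\le\tau_r.$$
This gives (9).

If $x$ lies in no $B_{r'}$ with $r'\le r$, all the corresponding segments contain $f(x)$. Then $r^+(x)\ge r$, and the segments at levels $r^+(x)$ and $r$ intersect. Since $\tau_r$ decreases in $r$, the error is at most $3\tau_r$. ∎

## 4 Global risks

**Theorem 2** *On the event $\Xi$, for every ball $D\subset\Omega$ of radius $\Lambda\ge2$, all $p,q$ satisfying **A**, every $L\ge0$ and every $f\in\mathcal F(D,p,L)$,*
$$\|\hat f-f\|_{q,D'}\le C(d,p,q)\,\lambda^4\,\Psi.$$

**Proof** We may assume $L>0$. Put $n=\Lambda^d$ and $\ell=Ln^{-1/p}$. Multiplying $L$ by a constant changes $\Psi$ by at most a constant factor. We therefore omit constant factors in the constraints of the extremal problems below.

$1^0$. We first show that
$$0<z\le1,\quad1\le J\le n,\quad zJ^{1/p}\le L\quad\Longrightarrow\quad zJ^{1/q}\le\Psi. \tag{11}$$
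If $q\le p$, then $zJ^{1/q}\le n^{1/q}\min(1,\ell)\le\Psi$.

If $q>p$, then $zJ^{1/q}\le\min(L,L^{p/q},n^{1/q})$. This settles the cases $L\le1$ and $\ell\ge1$, so let $\ell<1<L$. For $q\le3p$ we have $L^{p/q}=n^{1/q}\ell^{p/q}\le n^{1/q}\ell^{1/3}$. For $q>3p$ we have $q\ge p(1+4/d)$, which is equivalent to $p/q\le\gamma_0$.

$2^0$. Next we show that
$$t_r|Z_r|^{1/q}\lesssim\Psi. \tag{12}$$
Put $s=\min(r,1)$. The behavior of $G$ at the origin and Young's inequality give
$$\|G_s*F\|_{p,D'}\lesssim Ls^2,\qquad\|G_s*F\|_{q,D'}\lesssim Ls^{2-d(a+b)}\quad\text{if }q\ge p. \tag{13}$$
If $q\le p$, then
$$t_r|Z_r|^{1/q}\lesssim n^{1/q}\min(s^{-d/2},\ell s^2)\le n^{1/q}\min(\ell,\ell^{\beta_0})\le\Psi.$$

Let $q>p$ and $|Z_r|>0$. Write $|Z_r|=Js^d$ and $t_r=zs^{-d/2}$, so that $z\le1$. By (13) and Chebyshev's inequality,
$$z\max(J^{1/p},J^{1/q})\,s^{da-2}\lesssim L.$$
If $J<1$, we absorb $J^{1/q}$ into $z$ and replace $J$ by 1. It thus suffices to maximize $zJ^{1/q}s^{-db}$ subject to
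$$zJ^{1/p}s^{da-2}\le L,\qquad z\le1,\qquad s\le1,\qquad1\le J\le(\Lambda/s)^d.$$

In logarithmic variables this is a linear program, bounded because $d(a+b)<2$. At a vertex, either $s=1$ and (11) applies, or $z=1$ and $J$ takes one of its extreme values. If $J=1$, then $L\ge1$ and the value is at most $L^{\gamma_0}$. If $J=(\Lambda/s)^d$, then $\ell\ge1$ and the value is at most $n^{1/q}\ell^{\beta_0}$. This proves (12).

$3^0$. The main step is to prove that, for $J=J(r,R,V)\ge1$,
$$t_r(VJ)^{1/q}\lesssim\Psi. \tag{14}$$
For a bad cube, Hölder's inequality gives $t_r\le\|F\|_{p,Q^+}\sup_h\|K_R*w\|_{p'}$, where $1/p+1/p'=1$.

For $p\le2$ we bound the last norm by interpolating the first two bounds in (6). For $p\ge2$ we use the second bound and $|Q^+|\lesssim R^d$. With $a_+=\max(a,0)$, the result in both cases is
$$\|K_R*w\|_{p'}\lesssim R^{1/2-da}e_k\,(ke_k^2)^{-a_+}.$$

Write $t_r=z\sqrt{k/R}\,e_k$, so that $z\lesssim1$ by (7). Define the *gain* and the *cost*
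$$g=t_rV^{1/q},\qquad c=z\sqrt k\,R^{da-1}(ke_k^2)^{a_+}.$$
Every bad cube has $\|F\|_{p,Q^+}\gtrsim c$, and the sets $Q^+$ have bounded overlap. We must therefore bound $gJ^{1/q}$ subject to
$$cJ^{1/p}\le L,\qquad z\le1,\qquad1\le J\le(\Lambda/R)^d. \tag{15}$$

$4^0$. By (7), the point $(\log_RV,\log_Rk)$ lies in the triangle with vertices $(0,0)$, $(d,0)$, $(d,d-1)$. The two expressions defining $e_k$ agree on the segment from $(\frac{d+1}2,0)$ to $(d,d-1)$. This segment cuts the triangle into a left and a right triangle. On each of them $\log_R(g/z)$ and $\log_R(c/z)$ are affine. At the vertices, $g=zR^{-u}$ and $c=zR^{-v}$, with the following exponents.

*Table 2.*

| vertex | position | $u$ | $v$ |
|---|---|---|---|
| speckle | $(d,d-1)$ | $1/2-d/q$ | $3/2-d/p$ |
| focus | $(0,0)$ | $1/2$ | $1-da$ |
| beam | $(\frac{d+1}2,0)$ | $(d+1)b/2$ | $1-da+(d-1)a_+/2$ |
| plane | $(d,0)$ | $db$ | $1-da+(d-1)a_+$ |

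For $p\le2$ the first three rows coincide with Table 1. In every row $u\ge1/2-d/q$.

Using barycentric coordinates, we can write
$$g=z\exp\Big\{-\sum_iu_ix_i\Big\},\qquad c=z\exp\Big\{-\sum_iv_ix_i\Big\},\qquad x_i\ge0,\quad\sum_ix_i=\ln R.$$
Our problem is now a linear program in $x_1,\dots,x_4,\ln J,\ln z$. Without the constraint on the cost, its feasible set is the product of the simplex
$$\Big\{x_i\ge0,\ \ \ln J\ge0,\ \ \sum_ix_i+d^{-1}\ln J\le\ln\Lambda\Big\}$$
and the half-line $\ln z\le0$. The cost adds one linear constraint, so the maximum is attained on an edge of this product.

$5^0$. There are four kinds of edges.

(i) *$R=1$.* Here (11) applies.

(ii) *$R=\Lambda$ and $J=1$.* The value is at most $\Lambda^{d/q-1/2}$.

(iii) *One row is involved, $z=1$ and $J=(\Lambda/R)^d$.* The value is $n^{1/q}R^{-u-d/q}$, and the constraint reads $R^{-v-d/p}\le\ell$. So the value is at most $n^{1/q}\min(1,\ell)^\alpha$, where
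$$\alpha=\frac{u+d/q}{v+d/p}.$$
For the speckle $\alpha=1/3$, and for the focus $\alpha=(1+2d/q)/(d+2)$. For the beam, the numerator is at least $(d+1)/4$ and the denominator at most $3(d+1)/4$. For the plane, they are $d/2$ and at most $d+1/2$. Thus $\alpha\ge1/3$ in the last two rows, and $\alpha\ge\beta$ in all rows.

(iv) *One row is involved and $z=J=1$.* The value is $R^{-u}$, with $R^{-v}\le L$ and $1\le R\le\Lambda$. If $q\le2d$, it is at most $\Lambda^{d/q-1/2}$. If $q>2d$ and $L\ge1$, it is at most $1\le L^{\gamma_0}$.

Now let $q>2d$ and $L<1$. Then $v>0$ and the value is at most $L^{u/v}$. By the definition of $\gamma$, this settles the speckle and the focus, and also the beam when $p\le2$. The other cases are as follows.

- *Beam or plane, $p>2$, $q\le3p$.* Since $\alpha\ge1/3$, we have $R^{-u}\le R^{d/q}(LR^{-d/p})^{1/3}\le n^{1/q}\ell^{1/3}$.
- *Beam or plane, $p>2$, $q>3p$.* Here $b>1/3$, so $u\ge1/2$, while $v$ is the same as for the focus. Hence $u/v\ge\gamma$.
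- *Plane, $p\le2$, $d\ge3$.* Here $u>(d-1)/2\ge1\ge v$.
- *Plane, $6/5\le p\le2$, $d=2$.* Since $a\le1/3$, the ratio $2b/(1-a)$ is at least the ratio $3b/(2-3a)$ of the beam.

This proves (14), except when $d=2$, $p<6/5$, $q>4$ and $L<1$.

$6^0$. In that case we use the Stein–Tomas theorem [17]: convolution with $S$ is bounded from $L_{6/5}(\mathbf R^2)$ to $L_6(\mathbf R^2)$. By (5) and scaling, the same holds for $M$, uniformly in $R$. Hence $\|K_R*w\|_6\lesssim R^{1/2}\|w\|_2$.

On the right triangle $V>1$, so $\|w\|_2\lesssim V^{-1/2}$. Interpolating with $\|K_R*w\|_\infty\lesssim R^{-1/2}$, we see that on this triangle (15) also holds with the cost
$$c=t_rR^{1/2-\theta}V^{\theta/2},\qquad\theta=6/p'=3-6a.$$
The exponents $v$ of this cost at the speckle, the beam and the plane are $0$, $1-3a/2$ and $1/2$.

Use the new cost on the right triangle and the old one on the left. Since $2b>1/2$, we now have $u\ge\gamma v$ at every vertex of both triangles. Therefore $g\lesssim c^\gamma$. From $a>1/3$ and $b>1/4$ we get $\gamma>3/4>p/q$. It follows that
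$$gJ^{1/q}\lesssim(cJ^{1/p})^\gamma\lesssim L^\gamma,$$
and (14) is proved in all cases.

$7^0$. For each $r$, the sum in (9) has $O(\lambda^2)$ terms. So (12) and (14) give $t_r|B_r|^{1/q}\lesssim\lambda^{2/q}\Psi$. For $r\le1$, (13) also gives
$$t_r|B_r|^{1/q}\lesssim N^dLr^\epsilon,\qquad\epsilon=2-d(a+b)_+>0. \tag{16}$$
In particular, almost every $x$ lies in finitely many sets $B_r$.

Apply Theorem 1 at the level just below the smallest $r$ with $x\in B_r$, or at the level $\bar r$ if there is no such $r$. Since $\tau_{r/2}\lesssim\tau_r$,
$$\|\hat f-f\|_{q,D'}\lesssim\tau_{\bar r}\Lambda^{d/q}+\Big\|\big(\tau_r|B_r|^{1/q}\big)_{r\le\bar r}\Big\|_{\ell_q}.$$
The first term is $O(\lambda^2\Lambda^{d/q-1/2})$. By (16), for a large constant $C$ the levels $r<(N+L)^{-C}$ contribute $O(1/N)$, and $1/N\le\Psi$. The remaining $O(\lambda)$ levels have $\lambda_r\lesssim\lambda$ and contribute $O(\lambda^{2+3/q}\Psi)$. ∎

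**Remark 1** Estimating the bias is essential. The analogue of the ideal risk of [6] for the filters $\varphi_r$ is
$$\rho_f(x)=\min_r\Big\{t_r+\max_{r'\le r}|G_{r'}*F(x)|\Big\}.$$
Let $q=2$, let $p<2d/(d+1)$ satisfy **A**, and let $N=\Lambda=R^2$ with $R$ a large power of 2. Take $f=G*F$, where $F$ consists of nonnegative radial bumps of radius 1 and height $R^{d/2-1}$, centered at the points $x_i\in4R\mathbf Z^d\cap\Omega$.

For $R/4\le|x-x_i|\le R/3$, the mean value property shows that $G_R*F(x)$ is a fixed nonzero multiple of $R^{d/2-1}G(x-x_i)$. So $\rho_f\gtrsim R^{-1/2}$ on a fixed fraction of $D'$. On the other hand, $\ell\lesssim R^{d/2-1-d/p}$, and $\Lambda^{-d/2}\Psi\lesssim R^{-1}+\ell^{1/3}$ is smaller than $R^{-1/2}$ by a power of $R$. On these signals our estimate beats the ideal window by a polynomial factor.

## 5 Limits of performance

**Theorem 3** *Let **A** hold, and let $D\subset\Omega$ be a ball of radius $\Lambda\ge2$. Then $\mathcal R^*\gtrsim\Psi$ if $p<\infty$, and $\mathcal R^*\gtrsim\lambda^{-1/2}\Psi$ if $p=\infty$.*

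**Proof** $1^0$. Let $U$ be a centered Gaussian field whose covariance operator $\Sigma$ on $L_2(\Omega)$ has norm $O(1)$. We claim that
$$\mathcal R^*\gtrsim\min\Big\{1,\frac L{\mathbf E\|PU\|_{p,D}}\Big\}\ \mathbf E\|U\|_{q,D'}. \tag{17}$$
We may assume $\Sigma\le I$. Give $f$ the prior law of $\eta U$, where $\eta=\min\{1,L/(4\mathbf E\|PU\|_{p,D})\}$. Then $f$ belongs to the class with probability at least $3/4$.

The posterior law is Gaussian, with covariance $\eta^2\Sigma(I+\eta^2\Sigma)^{-1}\ge\eta^2\Sigma/2$. By Anderson's inequality, the error of any estimate is stochastically at least $\eta\|U\|_{q,D'}/\sqrt2$. The median of a Gaussian seminorm is comparable to its mean [10]. Hence, with probability at least $1/2-1/4$, the signal is in the class and the error is $\gtrsim\eta\,\mathbf E\|U\|_{q,D'}$. This proves (17).

Define the gain and the cost of $U$ by
$$g(U)=\|(\mathbf EU^2)^{1/2}\|_{q,D'},\qquad c(U)=\|(\mathbf E(PU)^2)^{1/2}\|_{p,D}.$$
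Then $\mathbf E\|U\|_{q,D'}\gtrsim g(U)$, and $\mathbf E\|PU\|_{p,D}\lesssim c(U)$ if $p<\infty$. The fields used below are smooth on $D$ at a scale of at least $(N+L)^{-O(1)}$. For $p=\infty$, Dudley's bound therefore multiplies our bounds on their cost by $O(\sqrt\lambda)$.

$2^0$. Let $X$ be the stationary Gaussian field with covariance $S(x-x')$. It solves $PX=0$, and its derivatives have bounded variances. As in Lemma 1, $\|\widehat{S\chi_{4R}}\|_\infty\lesssim R$ for $R\ge1$. So the covariance operator of $X$ on a ball of radius $R$ has norm $O(R)$.

The field $\Lambda^{-1/2}X1_D$ has zero cost, and it gives the first term of (2).

$3^0$. Let $\xi$ be a standard Gaussian variable, and write $x=(x_1,x')$. For real $1\le R\le\Lambda/2$ and $0<s\le1$, consider the following fields, translated into $D'$:
$$\text{speckle: }R^{-1/2}\chi_RX,\qquad\text{focus: }\xi R^{-1/2}\chi_RS,$$
$$\text{beam: }\xi R^{-(d+1)/4}\chi(x_1/R,x'/\sqrt R)\cos x_1,\qquad\text{spike: }\xi s^{-d/2}\chi_s.$$
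All four have covariance operators of norm $O(1)$.

If $PY=0$, then $P(\chi_RY)=2\nabla\chi_R\cdot\nabla Y+Y\Delta\chi_R$, which is supported in $R/2\le|x|\le R$. On this annulus the standard deviation of $PU$ is $O(R^{-3/2})$ for the speckle and $O(R^{-1-d/2})$ for the focus. For the beam it is $O(R^{-1-(d+1)/4})$, on a set of volume $O(R^{(d+1)/2})$.

It follows that these three fields have gain $\gtrsim R^{-u}$ and cost $\lesssim R^{-v}$, with $u,v$ from Table 1. The spike has gain $\gtrsim s^{-db}$ and cost $\lesssim s^{da-2}$.

We may also add $J$ independent copies with disjoint supports in $D'$. This preserves the bound on the covariance, and multiplies the gain by $J^{1/q}$ and the cost by $J^{1/p}$. When $J$ is of the largest possible order, $(\Lambda/R)^d$ or $(\Lambda/s)^d$, we call the sum an *array*.

$4^0$. The remaining terms of (2) follow from (17) with these choices.

| range | field | lower bound |
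|---|---|---|
| $\ell\le1$ | array of speckles, $R=\ell^{-2/3}$ | $\Lambda^{d/q}\ell^{1/3}$ |
| $\ell\le1$ | array of foci, $R=\ell^{-2/(d+2)}$ | $\Lambda^{d/q}\ell^{(1+2d/q)/(d+2)}$ |
| $\ell\ge1$ | array of spikes, $s=\ell^{-2/(d+4)}$ | $\Lambda^{d/q}\ell^{\beta_0}$ |
| $L\le1$, $q>2d$, $v>0$ | one speckle, focus or beam, $R=L^{-1/v}$ | $L^{u/v}$ |
| $L\le1$ | one spike, $s=1$ | $L$ |
| $L\ge1$ | one spike, $s=L^{-1/(2-da)}$ | $L^{\gamma_0}$ |

If a prescribed $R$ exceeds $\Lambda/2$, the entry in the last column is $O(\Lambda^{d/q-1/2})$ and is covered by $2^0$. ∎

For one variable, the operator in the differential inequality may be unknown, at the price of a logarithmic factor [7]. This fails for several variables, even if the only alternative to $\Delta+1$ is $\Delta$.

**Theorem 4** *Let $2d<q\le\infty$ and $\epsilon=1/2-d/q$. Let $\mathcal F_1$ consist of the signals with $Pf=0$ on $\Omega$. Let $\mathcal F_0$ consist of the signals with $\Delta f=0$ on the concentric ball $D_0$ of radius $N^\epsilon$. Measure the errors in $L_q(\Omega')$ and $L_q(D_0')$, respectively. Then the risk of any estimate, on at least one of the two classes, exceeds the minimax risk of that class by a factor $\gtrsim N^{\epsilon^2}/\ln^4N$.*

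**Proof** Put $r=N^\epsilon$. By Theorem 2, the minimax risk on $\mathcal F_1$ is $O(N^{-\epsilon}\ln^4N)$. On $\mathcal F_0$, averaging with a smooth radial kernel of radius $r/2$ has no bias. So the minimax risk there is $O(r^{d/q-d/2})$, which is $O(r^{-1/2-\epsilon})$.

Let $f_1=c_0r^{-1/2}S$ and $f_0=f_11_{\Omega\setminus D_0}$, with a constant $c_0>0$ so small that $\|f_1-f_0\|_2\le1$. Then $f_i\in\mathcal F_i$, and $\|f_1-f_0\|_{q,D_0'}\gtrsim r^{-1/2}$. The two error probabilities of any test between $f_0$ and $f_1$ add up to more than $1/2$.

Hence one of the two risks of the estimate is $\gtrsim r^{-1/2}$. Its ratio to the corresponding minimax risk is $\gtrsim\min(N^{\epsilon/2}/\ln^4N,\ N^{\epsilon^2})$. It remains to note that $\epsilon\le1/2$. ∎

## 6 Concluding remarks

Three questions remain open.

- The power of the logarithm in Theorem 2 has not been optimized. In view of Theorem 5 of [6], we expect that spatial adaptation must cost some logarithmic factor.
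- The nets of Lemma 2 are very large, and we make no claim of computational efficiency. We do not know whether a polynomial-time estimate attains (2) within logarithmic factors for all $p,q$ satisfying **A**.
- Theorem 4 excludes spatial adaptation to an unknown wave number at logarithmic cost only for $q>2d$. We do not know the exact range of $q$ in which it is possible.
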